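\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dlo}{\underline{\delta}}
\newcommand{\dhi}{\overline{\delta}}
\allowdisplaybreaks

\begin{document}

\title{Fundamental Limits of Timely Distributed Computation with Many Workers and a Fast Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fresh the output of $n$ straggling workers can be kept when the master may use any code for each update and any schedule, including schedules that process several updates at once. Each worker has an independent, bounded random speed on each update, which stays fixed for that update. We let $n\to\infty$ with an uplink rate that is superlinear and subexponential in $n$. Let $v_m$ be the mean of the largest of $m$ speeds of a worker. For every speed distribution, the smallest fraction of time during which the age exceeds $\tau/n$ converges to $(1-\max_{m\ge0}(\tau v_m-m))^+$. Causal multi-message MDS coding with $m$ updates in service approaches this limit, and knowing the future does not improve it. For identical workers, serving one update at a time is optimal for every $\tau$ if and only if the Gini coefficient of the speed is at most $1/2$. The minimum average age lies asymptotically between $11/12$ and $1$ times $\min_{m\ge1}(m+1/2)/(nv_m)$, and $11/12$ is best possible. For shifted exponential computation times with shift $c$ and rate $\mu$, this expression is within $0.5\%$ of the minimum for all parameters. It is exact for $\mu c\ge0.02$, with $m=1$, and on an interval of $\mu c$ for each $m\ge2$.
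\end{abstract}

\section{Introduction}

The age of information measures how old the freshest update available at a monitor is \cite{Kaul12,Yates21}. It is usually summarized by its time average or by the fraction of time it spends above a threshold \cite{Champati19}. Policies that are optimal among all causal policies are known for several systems in which an update is served as one packet \cite{Sun17,Bedewy19}. Much less is known when many servers must cooperate on each update.

Buyukates and Ulukus \cite{BU19} introduced such a system. A source uploads updates to a computation unit (CU), whose master node divides a linear computation among $n$ workers with random computation times. Building on coded computation \cite{Lee18,Ozfatura19}, they evaluate the average age of uncoded, repetition coded, MDS coded and multi-message MDS (MM-MDS) coded schemes. MM-MDS is the best of the four. For their coded schemes and large $n$, they show that minimizing the age amounts to minimizing the computation time of one update. All four schemes serve one update at a time. This leaves open what the smallest possible age is, and whether the reduction to computation time survives when the master is free to choose its policy.

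Other related works analyze fixed architectures, such as coded fork-join queues \cite{Chiariotti23}, parallel channels \cite{Fidler23}, and serial or parallel two-step processors \cite{Ramani24}. The closest bound over all policies that we know of is due to Banerjee and Ulukus \cite{Banerjee27}. They send uncoded subpackets over parallel erasure channels, allow pipelining, and determine the minimum average age within a factor of two. For a single job, rateless codes approach ideal load balancing \cite{Mallick19}. None of these results gives the minimum age of a stream of coded computations.

In this work, we optimize over all codes that act on one update at a time and over all schedules. We keep the computation model of \cite{BU19}: a worker has one speed on all subtasks of an update, and independent speeds on different updates. In \cite{BU19} the uplink rate $\lambda$ is fixed, so the uplink term $2/\lambda$ dominates the age for large $n$. We take $\lambda/n\to\infty$ and $\ln\lambda=o(n)$, so that computation is the bottleneck. The master then faces a tradeoff. With $m$ updates in service, each worker can choose the one on which it is fastest. This raises the throughput from $nv_1$ to $nv_m$, but each update stays longer in the CU. The throughput gain is the multiuser diversity of wireless scheduling \cite{Knopp95}, with successive updates in the role of users.

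We show that this tradeoff determines the asymptotically optimal age violation probability exactly, for every threshold and every bounded speed distribution (Theorem~\ref{thm:viol}). Serving one update at a time is optimal at all thresholds if and only if $v_2\le 3v_1/2$. For the average age, the same schemes are within a factor $12/11$ of optimal, and unevenly served updates can gain this much (Theorem~\ref{thm:avg}). For the shifted exponential times of \cite{BU19}, we determine the minimum average age within $0.5\%$ for all parameters. We determine it exactly for $\mu c\ge0.02$ and on infinitely many further intervals (Theorem~\ref{thm:sexp}). In particular, MM-MDS coding of one update at a time is asymptotically optimal for $\mu c\ge0.02$ and is not for $\mu c\le0.01$. The last $0.5\%$ remains open for the other parameter values.

\section{System Model and Age Metrics}

The source uses a zero-wait policy over a channel with i.i.d.\ exponential delays of rate $\lambda$. Updates therefore reach the CU as a Poisson process, and the time stamp of an update is the arrival time of its predecessor. Communication within the CU and back to the source takes no time. Throughout,
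\begin{align}
\lambda/n\to\infty,\qquad \ln\lambda=o(n). \label{regime}
\end{align}

Worker $i$ would need time $X_{ij}\in[c,\infty]$ to compute all of update $j$, where $c>0$. A subtask whose size is a fraction $\sigma$ of that computation takes time $\sigma X_{ij}$. We call $V_{ij}=1/X_{ij}$ the speed. Interrupting or restarting a subtask does not change it. The $X_{ij}$ are independent of each other and of the arrivals. Their distribution may depend on $i$ but not on $j$. We assume that
\begin{align}
h(w)=\lim_{n\to\infty}\frac1n\sum_{i=1}^nE\Big[\max_{1\le j\le N}w_jV_{ij}\Big]
\end{align}
exists for all $N$ and $w\in[0,\infty)^N$, which is automatic for identical workers. Let $v_m$ be the value of $h$ at $m$ ones, put $v_0=0$, and assume $v_1>0$. The sequence $v_m$ is nondecreasing, concave, and bounded by $1/c$. The model of \cite{BU19} has identical workers with shifted exponential $X_{ij}$. Workers with unequal but constant speeds form the other extreme, in which $v_m=v_1$ for all $m\ge1$.

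A \emph{policy} decides which updates to process, how to encode them, and which subtask each worker runs at each time. Every subtask belongs to one update, and an update can be decoded only when its completed subtasks have total size at least one. There is no other restriction on subtask sizes, storage, preemption, dropping or delivery order. A policy may even know all arrivals and speeds in advance, although those that we construct are causal. A policy is \emph{sequential} if, at each time, all busy workers serve the same update.

The age is $\Delta(t)=t-u(t)$, where $u(t)$ is the largest time stamp decoded by time $t$, or zero if there is none. The average age and the violation probability are
\begin{align}
\Delta=\limsup_{T\to\infty}\frac1T\int_0^TE[\Delta(t)]\,dt,\qquad
p(\tau)=\limsup_{T\to\infty}\frac1T\int_0^TP\Big(\Delta(t)>\frac{\tau}{n}\Big)dt .
\end{align}
Their infima over all policies are $\Delta_n^*$ and $p_n^*(\tau)$.

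In the proofs we multiply all times by $n$ and write $a(t)=n\Delta(t/n)$. On this scale, update $j$ has time stamp $s_j$, decoding time $d_j$ and latency $L_j=d_j-s_j$. Its service rate is
\begin{align}
r_j(t)=\frac1n\sum_{i=1}^nV_{ij}\,\mathbf 1\{\text{worker $i$ serves update $j$ at time $t$}\}.
\end{align}
Every decoded update satisfies $\int_{s_j}^{d_j}r_j(t)\,dt\ge1$.

\section{Age of General Task Distribution Algorithms}

\subsection{A Lower Bound for All Policies}

Let $\cR$ be the set of nonnegative vectors $r$, of any finite length, such that $\sum_jw_jr_j\le h(w)$ for all $w\ge0$. This is the usual rate region of opportunistic scheduling. It is closed under deleting coordinates, and any $m$ coordinates of a member sum to at most $v_m$. For a function $\psi$, define
\begin{align}
C(\psi)=\sup_{r\in\cR}\sum_j\psi(r_j).
\end{align}
The following lemma reduces the converse to this static maximization.

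\begin{lemma}\label{lem:conv}
Let $A>0$, and let $\psi:[0,\infty)\to[0,\infty)$ be convex, Lipschitz, and zero on $[0,1/A]$. Every sequence of policies satisfies
\begin{align}
\limsup_{n\to\infty}\ \limsup_{T\to\infty}\frac1T\,E\sum_{j:\,d_j\le T}L_j\,\psi(1/L_j)\le C(\psi).
\end{align}
For sequential policies, $C(\psi)$ may be replaced by $\psi(v_1)$.
\end{lemma}

\begin{Proof}
Let $S(t)$ be the set of updates with time stamps in $[t-A,t]$. Updates with $L_j>A$ contribute nothing to the sum. For the others, Jensen's inequality and the monotonicity of $\psi$ give $L_j\psi(1/L_j)\le\int_{s_j}^{d_j}\psi(r_j(t))\,dt$. Hence,
\begin{align}
\sum_{j:\,d_j\le T}L_j\psi(1/L_j)\le\int_0^T\sum_{j\in S(t)}\psi(r_j(t))\,dt. \label{jensen}
\end{align}
Since $\sum_jr_j(t)\le1/c$, at most $K=\lceil A/c\rceil$ rates exceed $1/A$. The integrand is also at most $B/c$, where $B$ is the Lipschitz constant of $\psi$.

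Fix $\epsilon\in(0,1/A)$. Call $t$ \emph{good} if
\begin{align}
\frac1n\sum_{i=1}^n\max_{j\in J}w_jV_{ij}\le h(w)+\epsilon \label{good}
\end{align}
for all nonempty $J\subseteq S(t)$ with $|J|\le K$ and all $w\in[0,1]^J$. This event does not involve the policy. Both sides of (\ref{good}) are $(1/c)$-Lipschitz in the maximum norm of $w$. It is thus enough to check (\ref{good}), with $\epsilon/2$ in place of $\epsilon$, on a grid of mesh $c\epsilon/4$. For large $n$, the mean of the left side is within $\epsilon/4$ of $h(w)$ at every grid point. Condition on the arrivals and apply Hoeffding's inequality and a union bound. For a constant $C_0$ that depends only on $K$, $c$ and $\epsilon$,
\begin{align}
P(t\text{ is not good})\le C_0\,E\big[(1+|S(t)|)^K\big]\,e^{-nc^2\epsilon^2/8}.
\end{align}
Here $|S(t)|$ is stochastically at most one plus a Poisson variable of mean $\lambda A/n$. By (\ref{regime}), the bound tends to zero uniformly in $t$.

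At a good time, take $J=\{j\in S(t):r_j(t)>1/A\}$. A worker serves at most one update, so $\sum_{j\in J}w_jr_j(t)$ is at most the left side of (\ref{good}). When $\max_jw_j=1$, this gives $\sum_{j\in J}w_j(r_j(t)-\epsilon)\le h(w)$. By homogeneity, $(r_j(t)-\epsilon)_{j\in J}\in\cR$. The integrand in (\ref{jensen}) is then at most $C(\psi)+KB\epsilon$. For a sequential policy, $|J|\le1$ and the integrand is at most $\psi(v_1)+B\epsilon$. Take expectations, let $T\to\infty$, then $n\to\infty$, and then $\epsilon\to0$.
\end{Proof}

We apply the lemma to two functions. First, update $j$ can keep the age at or below $\tau$ only during $[d_j,s_j+\tau]$. This interval has length $(\tau-L_j)^+=L_j\psi(1/L_j)$ for $\psi(r)=(\tau r-1)^+$. If exactly $m$ coordinates of $r\in\cR$ exceed $1/\tau$, then $\sum_j\psi(r_j)\le\tau v_m-m$. The initial condition affects only a bounded interval of time, so
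\begin{align}
\liminf_{n\to\infty}p_n^*(\tau)\ge1-\max_{m\ge0}\,(\tau v_m-m). \label{lowviol}
\end{align}

Second, for $t\ge A$ we have $A-a(t)\le\sum_{j:\,d_j\le t}(A-t+s_j)^+$. The term of update $j$ integrates over $t\ge d_j$ to $((A-L_j)^+)^2/2=L_j\psi_A(1/L_j)$, where
\begin{align}
\psi_A(r)=\frac{((Ar-1)^+)^2}{2r},\qquad\psi_A(0)=0 .
\end{align}
This function is convex and Lipschitz. Therefore, for every $A>0$,
\begin{align}
\liminf_{n\to\infty}n\Delta_n^*\ge A-C(\psi_A). \label{lowavg}
\end{align}

\subsection{MM-MDS Coding with Overlapping Updates}

A \emph{plan} consists of windows and a rule. The windows $[s_j,d_j]$ form a periodic family, with finitely many per period and with distinct opening times. Each holds one update. The rule, also periodic, tells a worker which open window to serve, given its own speeds on the open updates and private randomness. The choice changes only when a window opens or closes. For some $\eta>0$, speeds below $\eta$ are counted as zero, both by the rule and in the rates $r_j$. The plan is \emph{feasible} if $\liminf_n E\int_{s_j}^{d_j}r_j(t)\,dt\ge1$ for every $j$. Its nominal age is $a_0(t)=t-\max\{s_j:d_j\le t\}$.

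\begin{lemma}\label{lem:ach}
Fix a feasible plan and $\epsilon>0$. There are causal policies using an $(n\ell,k)$-MDS code, with $\ell$ and $k/n$ independent of $n$, with the following properties. The quantity $\limsup_n n\Delta$ is at most the time average of $(1+\epsilon)a_0+\epsilon$. For each $\tau$, $\limsup_np(\tau)$ is at most the fraction of time during which $(1+\epsilon)a_0+\epsilon>\tau$.
\end{lemma}

\begin{Proof}
We may assume that $\epsilon$ is smaller than the gaps between openings. Stretch the plan in time by $1+\epsilon$. When a window opens, the master admits the latest arrival if there were at least two arrivals in the preceding $\epsilon$ time units. Otherwise the window stays empty, and its speeds count as zero. Admitted updates are distinct and have age at most $\epsilon$ at admission. Their speeds are independent of the admission decisions. By (\ref{regime}), admission has probability tending to one.

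Let $k=\kappa n$ for an integer $\kappa$. A subtask then takes $X_{ij}/\kappa$ scaled time units. At each admission, every worker spends $1/(\eta\kappa)$ time units on one subtask of the new update. It thereby learns its speed, or learns that the speed is below $\eta$. It then follows the rule, always taking a new coded subtask. Each opening or closing costs a worker at most one such probe and one unfinished subtask. A window contains a bounded number of these events, so its update loses $O(1/\kappa)$ in total completed size. Choose $\kappa$ so that this loss is below $\epsilon/2$. A load of $\ell=\lceil\kappa(1+\epsilon)\max_j(d_j-s_j)/c\rceil+1$ subtasks per worker and update is never exhausted.

Say that a window \emph{succeeds} if it and all windows that meet it are nonempty, and it receives $k$ results before closing. Given these admissions, its work before the losses is an average of $n$ independent bounded variables, whose mean is at least $1+\epsilon-o(1)$. Thus each window fails with probability at most some $\pi_n\to0$.

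If the window that determines the stretched nominal age at time $t$ succeeds, then $a(t)$ exceeds that age by at most $\epsilon$. This proves the claim on $p(\tau)$. For a fixed, sufficiently large multiple $H$ of the period, windows spaced $H$ apart succeed independently. Going back in steps of $H$ until a success or time zero shows that failures add at most $H\pi_n/(1-\pi_n)$ to $E[a(t)]$. This proves the claim on $\Delta$.
\end{Proof}

The \emph{$m$-cyclic scheme} has windows $[jP,(j+m)P]$. Each worker serves the open update on which it is fastest, breaking ties uniformly at random. By symmetry, each of the $m$ open updates has limiting mean rate at least $(v_m-\eta)/m$. The plan is therefore feasible with $P=1/(v_m-\eta)$. As $\eta\to0$, its nominal age at a uniformly chosen time becomes uniform on
\begin{align}
\left[\frac{m}{v_m},\ \frac{m+1}{v_m}\right]. \label{saw}
\end{align}
The $1$-cyclic scheme is sequential. It is the MM-MDS scheme of \cite{BU19} run on a timer.

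\subsection{Optimal Age Violation Probability}

The following theorem shows that the bounds of the last two subsections meet.

\begin{theorem}\label{thm:viol}
In the model of Section II, under (\ref{regime}), for every $\tau>0$,
\begin{align}
\lim_{n\to\infty}p_n^*(\tau)=\Big(1-\max_{m\ge0}\,(\tau v_m-m)\Big)^+ . \label{main}
\end{align}
Cyclic schemes approach this limit as their load grows. The best sequential policies have the same limit for every $\tau$ if and only if $v_2\le\frac32v_1$.
\end{theorem}

\begin{Proof}
The lower bound is (\ref{lowviol}). A uniform variable on (\ref{saw}) is at most $\tau$ with probability $\min\{1,(\tau v_m-m)^+\}$. Lemma~\ref{lem:ach}, with the best $m$ and $\epsilon,\eta\to0$, gives the upper bound.

In the same way, the sequential case of Lemma~\ref{lem:conv} and the $1$-cyclic scheme show that the limit for sequential policies is $(1-(\tau v_1-1)^+)^+$. Suppose $v_2\le\frac32v_1$. Concavity gives $v_m\le v_1+(m-1)v_1/2$ for $m\ge1$. Hence $\tau v_m-m\le\tau v_1-1$ whenever $\tau\le2/v_1$, and the two limits agree. For larger $\tau$ both are zero. If $v_2>\frac32v_1$, take $\tau=3/v_2<2/v_1$. Then (\ref{main}) is zero, while the sequential limit is positive.
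\end{Proof}

For identical workers, $v_2/v_1-1=E|V-V'|/(2E[V])$, where $V$ and $V'$ are independent speeds. This is the Gini coefficient of the speed, so the criterion says that it is at most $1/2$. The theorem also gives the smallest threshold that can be met almost all of the time, namely $\tau_0/n$ with
\begin{align}
\tau_0=\min_{m\ge1}\frac{m+1}{v_m}.
\end{align}

\section{Optimizing the Average Age}

The best $m$ in (\ref{main}) depends on $\tau$, so integrating (\ref{main}) need not give an achievable average age. We use (\ref{lowavg}) instead. Define
\begin{align}
D(m)=\frac{m+1/2}{v_m},\qquad\delta=\min_{m\ge1}D(m),\qquad
\dlo=\liminf_{n\to\infty}n\Delta_n^*,\qquad\dhi=\limsup_{n\to\infty}n\Delta_n^* .
\end{align}
Since $D(m)$ is the midpoint of (\ref{saw}), Lemma~\ref{lem:ach} gives $\dhi\le\delta$.

\subsection{General Computation Times}

\begin{theorem}\label{thm:avg}
In the model of Section II, under (\ref{regime}), the following hold.
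\begin{enumerate}
\item[(a)] $\frac{11}{12}\delta\le\dlo\le\dhi\le\delta$. The constant $\frac{11}{12}$ cannot be increased, even for identical workers.
\item[(b)] The infimum of $n\Delta$ over sequential policies converges to $D(1)$. If $v_2\le\frac32v_1$, then $n\Delta_n^*\to D(1)$ as well. For every $G\in(\frac12,1)$, some speed distribution with $v_2=(1+G)v_1$ has $\dhi<D(1)$.
\end{enumerate}
\end{theorem}

\begin{Proof}
(a) Let $r\in\cR$ and $b_j=(\delta r_j-1)^+$. Since $\delta v_m-m\le1/2$ for all $m$, we have $\sum_jb_j\le1/2$. Therefore,
\begin{align}
\sum_j\psi_\delta(r_j)=\delta\sum_j\frac{b_j^2}{2(1+b_j)}\le\frac\delta6\sum_jb_j\le\frac{\delta}{12},
\end{align}
and (\ref{lowavg}) with $A=\delta$ gives the lower bound.

For sharpness, let the speed be $1/\gamma$ with probability $\gamma<1$ and $1/2$ otherwise. Then $v_m\le m+1/2$, so $\delta\ge1$. Fix an integer $M\ge1$. Use \emph{main} windows $[2j/3,2(j+1)/3]$, and \emph{background} windows of length one that open at the times $(2j+1)/(3M)$. At most $K=2M+1$ windows are open between events. A worker serves an open update on which it has speed $1/\gamma$ if there is one, and serves the main update otherwise. Each background update has mean rate at least $(1-\gamma)^K$, and each main update at least $\frac32(1-\gamma)^K$. The plan is thus feasible after stretching time by $(1-\gamma)^{-K}$.

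Before stretching, the main updates alone give an age $U$ that is uniform on $[2/3,4/3]$. The background updates keep the age at most $1+2/(3M)$. As $E[\min\{U,1\}]=11/12$,
\begin{align}
\frac{\dhi}{\delta}\le(1-\gamma)^{-K}\Big(\frac{11}{12}+\frac{2}{3M}\Big).
\end{align}
Let $\gamma\to0$ and then $M\to\infty$.

(b) Choose the time unit so that $v_1=1$, and take $A=2$. For sequential policies, Lemma~\ref{lem:conv} gives the lower bound $2-\psi_2(1)=3/2$, which the $1$-cyclic scheme approaches. If $v_2\le3/2$, then $v_m\le(m+1)/2$. For $r\in\cR$, the numbers $b_j=(2r_j-1)^+$ then sum to at most one. Hence $\sum_j\psi_2(r_j)=\sum_jb_j^2/(1+b_j)\le1/2$, and (\ref{lowavg}) gives $\dlo\ge3/2$.

Finally, let the speed be zero with probability $G$ and $1/(1-G)$ otherwise. Then $v_1=1$ and $v_2=1+G$. Use main windows $[j,j+1]$, and background windows of length $1/G<2$ centered at the even integers. A worker serves the background update only if its speed on the main update is zero. The mean rates are $1$ and $G$, so the plan is feasible. During $(2j+\frac1{2G},\,2j+1)$, the background update improves the time stamp from $2j-1$ to $2j-\frac1{2G}$. The average nominal age is therefore below $3/2$.
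\end{Proof}

\subsection{Shifted Exponential Computation Times}

We now take identical workers whose $X_{ij}$ are shifted exponential with shift $c$ and rate $\mu$. Put $\theta=\mu c$ and
\begin{align}
f(z)=E\Big[\frac1{z+Z}\Big]=e^zE_1(z),
\end{align}
where $Z$ is a unit exponential variable and $E_1$ is the exponential integral. The smallest of $m$ computation times is distributed as $c+Z/(m\mu)$. Hence $v_m=m\mu f(m\theta)$ and
\begin{align}
\delta=\frac1\mu\,\min_{m\ge1}\frac{1+1/(2m)}{f(m\theta)} .
\end{align}

\begin{theorem}\label{thm:sexp}
With i.i.d.\ shifted exponential computation times, under (\ref{regime}), the following hold.
\begin{enumerate}
\item[(a)] For all $c,\mu>0$, we have $0.995\,\delta\le\dlo\le\dhi\le\delta$.
\item[(b)] If $\theta\ge0.02$, then $n\Delta_n^*\to D(1)=3/(2\mu f(\theta))$. If $\theta\le0.01$, then $\dhi<D(1)$. As $\theta\to0$, both $D(1)/\dlo$ and $D(1)/\dhi$ tend to $3/2$.
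\item[(c)] For every integer $m\ge2$, there is a nonempty open interval of $\theta$ on which $n\Delta_n^*\to D(m)$.
\end{enumerate}
\end{theorem}

The proof shows that, for this distribution, unequal rates lose too much throughput to be useful. We choose the time unit so that $\mu=1$, and define $\beta(z)=1/f(z)-z$. We have $0<\beta<1$, and $\beta'=\mathrm{Var}[1/(z+Z)]/f^2>0$. The identity $f'=f-1/z$ gives
\begin{align}
\beta=-\frac{zf'}{f},\qquad z\beta'=\beta^2-z(1-\beta)\le\beta^2 . \label{beta}
\end{align}
Also $f(z)\sim\ln(1/z)$ as $z\to0$, so $\beta(0+)=0$. The next lemma bounds the rate region.

\begin{lemma}\label{lem:region}
Let $x>0$ be real, $z=x\theta$ and $\rho=f(z)$. Every $r\in\cR$ with $N$ coordinates satisfies
\begin{align}
\sum_{j=1}^N\big(e^{r_j-\rho}-1\big)\le(x-N)\,\rho\,\beta(z).
\end{align}
\end{lemma}

\begin{Proof}
Since $P(w_jV_{ij}\le u)=\exp(-(w_j/u-\theta)^+)$,
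\begin{align}
h(w)=\int_0^\infty\Big(1-e^{-\sum_j(w_j/u-\theta)^+}\Big)du .
\end{align}
Let $q(u)=e^{-x(1/u-\theta)^+}$ and $g(w)=\int_0^\infty q(u)(w/u-\theta)^+du$. The substitution $u=x/(z+t)$ gives
\begin{align}
\int_0^{1/\theta}(1-q(u))\,du=x\rho,\qquad g'(1)=\int_0^{1/\theta}\frac{q(u)}{u}\,du=\rho,
\end{align}
and hence $g(1)=\rho-1+z\rho$. For each $u$, bound the concave function $t\mapsto1-e^{-t}$ by its tangent at $t=x(1/u-\theta)^+$. Integration yields
\begin{align}
h(w)\le x\rho-xg(1)+\sum_jg(w_j)=x(1-z\rho)+\sum_jg(w_j).
\end{align}
Moreover, $g''(w)=q(w/\theta)/w\le1/w$. Integrating twice from $w=1$ gives
\begin{align}
g(w)\le z\rho+\rho w+w\ln w-w .
\end{align}
Now take $w_j=e^{r_j-\rho}$, so that $w_jr_j=\rho w_j+w_j\ln w_j$. The inequality $\sum_jw_jr_j\le h(w)$ implies $\sum_jw_j\le x(1-z\rho)+Nz\rho$. Subtract $N$ and use $1-z\rho=\rho\beta(z)$.
\end{Proof}

\begin{lemma}\label{lem:tangent}
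With $x$, $z$ and $\rho$ as above, let $y>1$, $A=y/\rho$ and $\sigma=\rho(1-1/y)$. Suppose that
\begin{align}
\frac{1-e^{-\sigma}}{\sigma}\le\frac{y}{y+1}. \label{cond}
\end{align}
If $r\in\cR$ has exactly $N$ coordinates above $1/A$, then
\begin{align}
\sum_j\psi_A(r_j)\le\frac{x(y-1)^2}{2\rho}+(N-x)\,\frac{y^2-1}{2\rho}\Big(\frac{y-1}{y+1}-\beta(z)\Big). \label{tangent}
\end{align}
\end{lemma}

\begin{Proof}
For $r\ge1/A$, put $\xi=r-\rho\ge-\sigma$. There $\psi_A(r)=A^2r/2-A+1/(2r)$, so
\begin{align}
\psi_A(r)-\psi_A(\rho)-\psi_A'(\rho)\xi=\frac{\xi^2}{2r\rho^2}\le\frac{A\xi^2}{2\rho^2}.
\end{align}
The function $(e^\xi-1-\xi)/\xi^2=\int_0^1(1-t)e^{t\xi}dt$ is increasing. By (\ref{cond}), its value at $-\sigma$ is at least $1/(\sigma(y+1))$. Also, $\psi_A'(\rho)=(y^2-1)/(2\rho^2)=A\sigma(y+1)/(2\rho^2)$. Thus $A\xi^2/(2\rho^2)\le\psi_A'(\rho)(e^\xi-1-\xi)$, and
\begin{align}
\psi_A(r)\le\psi_A(\rho)+\psi_A'(\rho)\big(e^{r-\rho}-1\big).
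\end{align}
Sum over the $N$ coordinates above $1/A$, apply Lemma~\ref{lem:region} to them, and use $\psi_A(\rho)=(y-1)^2/(2\rho)$.
\end{Proof}

The left side of (\ref{cond}) decreases in $\sigma$, so (\ref{cond}) is preserved when $\rho$ or $y$ increases. We will need five values of $f$. They follow from the series $E_1(z)=-0.5772157\ldots-\ln z+z-z^2/4+z^3/18-\cdots$ and are accurate to $10^{-4}$:
\begin{align}
\begin{array}{c|ccccc}
z&0.01&0.015&0.02&0.03&0.04\\ \hline
f(z)&4.0785&3.6924&3.4225&3.0492&2.7907
\end{array}
\end{align}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:sexp}:}
Extend $D$ to real $x>0$ by $D(x)=(1+1/(2x))/f(x\theta)$. By (\ref{beta}),
\begin{align}
\frac{d\ln D}{d\ln x}=\beta(x\theta)-\frac1{2x+1}.
\end{align}
This is strictly increasing in $x$. So $D$ has a unique minimizer $x^*$, defined by $\beta(x^*\theta)=1/(2x^*+1)$. Let $Q=v_2/v_1=2f(2\theta)/f(\theta)<2$, so that $D(1)=0.6\,QD(2)$. Since $d\ln Q/d\ln\theta=\beta(\theta)-\beta(2\theta)<0$, the ratio $Q$ decreases in $\theta$. At $\theta=0.01$, $0.015$ and $0.02$, it equals $1.6783$, $1.6516$ and $1.6308$ to four decimals.

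\smallskip\emph{Step 1: part (a) when $x^*\ge1.7$.}
Take $x=x^*$ and $y=1+1/x$. Then $(y-1)/(y+1)=\beta(z)$, so the last term of (\ref{tangent}) vanishes. Further, $\rho=(2x+1)(1-z\rho)$ and $\sigma=\rho/(x+1)<2$. Condition (\ref{cond}) becomes $z\rho\le e^{-\sigma}$. Since $\beta(z)\le1/4.4<\beta(0.01)$, we have $z<0.01$. As $zf(z)$ is increasing, $z\rho<0.041<e^{-2}$, and (\ref{cond}) holds strictly. By (\ref{lowavg}),
\begin{align}
\dlo\ge\frac y\rho-\frac{x(y-1)^2}{2\rho}=D(x^*).
\end{align}
Choose an integer $m\ge2$ with $|\ln(m/x^*)|\le\frac12\ln\frac32<0.203$. By (\ref{beta}), $1/\beta$ is $1$-Lipschitz in $\ln z$. Between $x^*$ and $m$ we therefore have
\begin{align}
\frac{d^2\ln D}{d(\ln x)^2}\le\frac{2x}{(2x+1)^2}+\beta(x\theta)^2\le\frac{3.4}{4.4^2}+\frac1{4.197^2}<0.233 .
\end{align}
Hence $\ln(D(m)/D(x^*))<0.233\cdot0.203^2/2<0.005$, and $\dlo\ge0.995\,\delta$.

\smallskip\emph{Step 2: part (a) in the remaining cases with $\theta\le0.02$.}
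Take $x=2$, so that $\rho=v_2/2$ and $A=2y/v_2$. Suppose that $y$ satisfies (\ref{cond}) and
\begin{align}
\frac{y-1}{y+1}\le\beta(2\theta). \label{slope}
\end{align}
For $N\ge2$, (\ref{tangent}) gives $\sum_j\psi_A(r_j)\le(y-1)^2/\rho$. For $N\le1$, the sum is at most $\psi_A(v_1)$. Subtracting these two bounds from $A$,
\begin{align}
\dlo\ge A-C(\psi_A)\ge\min\left\{D(1)\Big(1-\frac{(2y/Q-2)^2}{3}\Big),\ D(2)\Big(1-\frac{(2y-3)^2}{5}\Big)\right\}. \label{two}
\end{align}

If $\theta\le0.015$ and $x^*<1.7$, take $y=1.575$. Then $\beta(2\theta)>\beta(x^*\theta)>1/4.4$, which gives (\ref{slope}). Also $\rho\ge f(0.03)$, so $\sigma>1.11$, and (\ref{cond}) follows from $0.605<0.611$. The second term in (\ref{two}) is $0.9955\,D(2)$. If $Q\le5/3$, then $1.89\le2y/Q\le2$, and the first term is at least $0.9959\,D(1)$. If $Q\ge5/3$, write the first term as $0.2\,(12.6-Q-3.15^2/Q)\,D(2)$. Its coefficient increases for $Q<2$, so the term is at least $0.9959\,D(2)$.

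If $0.015\le\theta\le0.02$, take $y=1.62$. Then $\beta(2\theta)\ge\beta(0.03)>0.29$, which gives (\ref{slope}). Also $\rho\ge f(0.04)$, so $\sigma>1.067$, and (\ref{cond}) follows from $0.615<0.618$. Here $1.63\le Q\le1.652$. The two terms in (\ref{two}) are at least $0.999\,D(1)$ and $0.997\,D(1)$, respectively.

\smallskip\emph{Step 3: part (b), which also completes part (a).}
At $\theta=0.02$, take $y=Q$, so that $A=2/v_1$. Condition (\ref{cond}) holds because $y>1.62$, and (\ref{slope}) holds because $(y-1)/(y+1)<0.24$. The first term in (\ref{two}) is $D(1)$ and the second exceeds $1.007\,D(1)$. Thus $C(\psi_{2/v_1})\le1/(2v_1)$, that is,
\begin{align}
\sum_j\psi_2(r_j)\le\tfrac12\qquad\text{for all }r\in\cR/v_1 . \label{cert}
\end{align}
To extend (\ref{cert}) to $\theta>0.02$, we show that $\cR/v_1$ shrinks, using the standard single-crossing argument for the convex order. Let
\begin{align}
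U=\frac{1}{(0.02+Z)f(0.02)},\qquad U'=\frac1{(\theta+Z)f(\theta)}
\end{align}
be the normalized speeds. Both have mean one, and both $U'$ and $U/U'$ decrease in $Z$. So $U-U'$ has the sign of $U'-u_0$ for some constant $u_0$. For any convex $\phi$ with right derivative $\phi'$,
\begin{align}
\phi(U)-\phi(U')\ge\phi'(U')(U-U')\ge\phi'(u_0)(U-U'),
\end{align}
and hence $E[\phi(U)]\ge E[\phi(U')]$. A weighted maximum is convex in each argument. Replacing the independent speeds one at a time shows that $h(w)/v_1$ is no larger at $\theta$ than at $0.02$. Thus (\ref{cert}) holds for all $\theta\ge0.02$, and (\ref{lowavg}) gives $\dlo\ge D(1)$.

If $\theta\le0.01$, then $Q>5/3$ and $\dhi\le D(2)<D(1)$. For the limit, (\ref{lowavg}) with $A=1/v_1$ gives $v_1\dlo\ge1$. For each $m$, we have $v_1\dhi\le v_1D(m)\to1+1/(2m)$ as $\theta\to0$. So $v_1\dlo$ and $v_1\dhi$ tend to one, while $v_1D(1)=3/2$.

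\smallskip\emph{Step 4: part (c).}
Let $\theta_m$ solve $\beta(m\theta_m)=1/(2m+1)$, so that $x^*=m$. For $\theta$ near $\theta_m$, set $A=(m+1)/v_m$, $y(x)=Af(x\theta)$ and $\Lambda(x)=x\psi_A(f(x\theta))$. The right side of (\ref{tangent}) equals $\Lambda(x)+(N-x)\Lambda'(x)$. The sign of $\Lambda'(x)$ is that of $\frac{y(x)-1}{y(x)+1}-\beta(x\theta)$, which is strictly decreasing in $x$.

At $\theta=\theta_m$ and $x=m$, this expression is zero, and (\ref{cond}) is strict by Step 1. Choose $\zeta\in(0,1)$ so small that $y>1$ and (\ref{cond}) is strict at $x=m\pm\zeta$ as well. At $\theta_m$, we have
\begin{align}
\Lambda'(m-\zeta)>0>\Lambda'(m+\zeta),\qquad\Lambda(m\pm\zeta)<\Lambda(m).
\end{align}
By continuity, these finitely many strict inequalities hold on an open interval around $\theta_m$. On that interval, apply Lemma~\ref{lem:tangent} with $x=m-\zeta$, $m$ or $m+\zeta$, according to whether $N<m$, $N=m$ or $N>m$. This gives $C(\psi_A)\le\Lambda(m)=1/(2v_m)$. By (\ref{lowavg}), $\dlo\ge D(m)\ge\dhi$.\mbox{\,$\blacksquare$}

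\section{Numerical Results}

Table~\ref{tab} evaluates the limiting expressions for shifted exponential computation times. Its first age column is the sequential single-message MDS scheme with the optimal rate of \cite{BU19,Lee18}. In the units of the table, its limit is $\frac32\min_{0<\alpha<1}(\theta-\ln(1-\alpha))/\alpha$.

\begin{table}[h]
\centering
\caption{Limiting ages in units of $1/(n\mu)$. The best $m$ is in parentheses.}
\label{tab}
\begin{tabular}{c|ccc|cc}
\hline
&\multicolumn{3}{c|}{Average age}&\multicolumn{2}{c}{Smallest threshold with vanishing violation}\\
$\mu c$&MDS&Sequential, $D(1)$&Cyclic, $\delta$&Sequential, $2/v_1$&All policies, $\tau_0$\\ \hline
$1$&4.719&2.515&2.515 (1)&3.354&3.354 (1)\\
$10^{-1}$&2.274&0.745&0.745 (1)&0.993&0.993 (1)\\
$10^{-2}$&1.722&0.368&0.365 (2)&0.490&0.437 (3)\\
$10^{-3}$&1.568&0.237&0.221 (2)&0.316&0.252 (4)\\
$10^{-4}$&1.521&0.174&0.155 (3)&0.232&0.170 (6)\\ \hline
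\end{tabular}
\end{table}

The Gini condition holds for $\mu c$ above approximately $0.085$. It covers the values $\mu c=1$ and $\mu c=0.5$ used in \cite{BU19}, so for them sequential MM-MDS coding is asymptotically optimal for both metrics. At $\mu c=0.01$, the other value used there, overlapping updates improve the average age by less than $1\%$ and the threshold by about $11\%$. The gains grow slowly as $\mu c$ decreases.

\section{Conclusions}

We have studied timely distributed computation with many workers and a fast uplink, over all schedules and all codes that act on one update at a time. The optimal age violation probability is an explicit function of the expected maxima $v_m$, and cyclic MM-MDS schemes approach it. Minimizing the computation time of one update is enough at every threshold exactly when $v_2\le3v_1/2$. For the average age, cyclic schemes are within the sharp factor $12/11$ of optimal in general. For shifted exponential times, the optimum is at least $0.995$ times their age.

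We have not shown that cyclic schemes minimize the average age exactly for every $\mu c$, and we have not determined for every $\mu c\in(0.01,0.02)$ whether sequential service is optimal. Coding across updates, speeds that are redrawn on a restart, and uplink rates of order $n$ are outside our model.

\end{document}
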